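# Information Hiding with a Short Key or No Key against All Bounded-Distortion Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A widely deployed watermarking code must be presumed public, and its secret key is usually much shorter than the data. The one-shot information hiding bound of Liu and Li allows a public code, but it pays for the covering number of the attack class. For the class of *all* attacks obeying a distortion constraint, this number can be doubly exponential or infinite. We ask how much can be hidden against this class.

First, consider finite alphabets, an i.i.d. host of length $n$, and additive distortions with positive budgets, where every symbol has a zero-distortion reproduction. We determine the capacity for every key length between $4\log n+2$ and $o(n)$ bits. It is the max–min formula of Moulin and O'Sullivan with one change: the attack channel may depend on the auxiliary random variable. The same formula is the capacity with no key and large constant decoding lists.

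Second, consider squared error in $\mathbb R^n$, no key, and an arbitrary host distribution. We prove a one-shot bound with no covering number, whose rate equals the best lower bound we know for codes without any host. With lists of size $\ell$, a positive rate is possible if and only if the embedding distortion exceeds $1+1/\ell$ times the attack distortion.

## I. Introduction

Watermarks are attacked by people who have read the embedding algorithm. Such an attacker need not treat the symbols of the data independently. It can inspect the whole marked signal and choose the most damaging modification that keeps the signal usable.

In the information hiding game of Moulin and O'Sullivan [2], an encoder turns a host $S$ into a stegotext $X$ within distortion $\mathsf D_1$, and an attacker turns $X$ into $Y$ within distortion $\mathsf D_2$. When the decoder has no information about the host, the capacity against memoryless attacks is
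$$C=\sup_{P_{U,X|S}}\ \min_{A_{Y|X}}\ \big(I(U;Y)-I(U;S)\big),\tag{1}$$
where the two optimizations obey the two distortion constraints. The same value holds against attacks with memory if the encoder and decoder share an unlimited secret key [3], [4].

Liu and Li [1] give a one-shot treatment in which the attacker knows the code and no such key is assumed. Fixing the random codebook multiplies their error bound by the covering number $N_\epsilon(\mathcal A)$ of the attack class. This factor is polynomial for memoryless attacks on finite alphabets, and (1) follows.

Their formulation also admits the class of all distortion-constrained channels. Distinct deterministic attacks are at distance $1$ in their metric. Hence, for $\epsilon<1/2$, this class has covering number at least $2^{2^n}$ on $\{0,1\}^n$ as soon as one bit may be flipped, and infinite covering number on $\mathbb R^n$. We ask what fixing the codebook really costs in this case. Our contributions are as follows.

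- For finite alphabets and an i.i.d. host, under the distortion assumptions stated in the abstract, the cost is exactly the replacement of $A_{Y|X}$ by $A_{Y|U,X}$ in (1). This rate is achievable with a logarithmic key, or with no key and constant-size lists. No combination of an $o(n)$-bit key and subexponential lists exceeds it (Theorem 3). We also bound the alphabet of $U$.

- For squared error, no key and any host distribution, we give a one-shot bound with no covering number (Theorem 6). At every list size it attains the known lower bound for packings in a ball, which is the same problem with the host removed.

- For keyless codes and arbitrary hosts, we locate the largest tolerable attack. We do so for positive rates with unique decoding under Hamming distortion (Proposition 5), for positive rates at every list size under squared error, and for unique decoding of each fixed number of messages under squared error (Theorem 7).

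The main difficulty is the converse in Theorem 3. The natural auxiliary variable contains the message and part of the host, which the attacker does not observe. It also contains the attacker's own earlier outputs, so the distortion of an attack built from it need not concentrate. Lemmas 1 and 4 remove these two obstacles.

Section II reviews related work. Section III formulates the problem and proves two one-shot lemmas. Section IV treats finite alphabets, Section V treats squared error, and Section VI lists what remains open.

## II. Related Literature

### A. Information Hiding

Information hiding builds on coding with encoder side information [7], [8]. The capacity theorems for attacks with memory in [3], [4], and their Gaussian counterpart [5], use randomized codes with unrestricted keys. Deterministic dirty paper codes are studied in [9] for a jammer that does not see the transmitted signal. Randomized codes against a jammer that sees the state are studied in [10].

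Chen and Wornell [6] consider keyless embedding and bounded perturbations, and obtain guarantees from the minimum distance between quantizers. Such guarantees hold for every host value. Under squared error this forces $\mathsf D_1>4\mathsf D_2$ (Remark 3), whereas our codes need only $\mathsf D_1>2\mathsf D_2$.

### B. List Decoding against an Adversary

Without a host, the list-decoding capacity against an adversary who sees the codeword is known [11]. Langberg [12] showed that a logarithmic key turns list decoding into unique decoding, and we use this idea unchanged.

In Euclidean space, the problem without a host is multiple packing. The best lower bound on its rate that we know is that of Zhang and Vatedka [13], who completed an argument of Blinovsky. For unique decoding it is the Gilbert–Varshamov bound for spherical codes. Upper bounds go back to Rankin [22] and to Blachman and Few [14].

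### C. Techniques

The encoder in Theorem 6 is the distortion-compensated quantizer of [6], [8], used with a Poisson codebook as in [17], [18]. Liu, Moulin and Koetter [15] found that a scaling different from Costa's gives better error exponents under Gaussian noise. Swannack, Erez and Wornell [16] explained this geometrically. Their low-rate bound falls short of the spherical one because the known minimum distance of lattices is smaller.

Lemma 1 uses the chain-rule argument behind correlation rounding [19]. Lemma 4 starts from the Gelfand–Pinsker converse [7].

### Notations

Logarithms are to base $2$, $H_2$ is the binary entropy function, $[k]=\{1,\dots,k\}$, and $\nu_k$ is the volume of the unit ball of $\mathbb R^k$. We use standard facts about types from [20].

## III. Problem Formulation and Two One-shot Lemmas

The host $S\sim P_S$, the message $M\sim\mathrm{Unif}[\mathsf L]$ and the key $K\sim\mathrm{Unif}(\mathcal K)$ are independent. A code is *keyless* if $|\mathcal K|=1$.

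- **Encoder:** It outputs $X=f(S,K,M)$.
- **Attacker:** It knows the code and picks any channel in $\mathcal A$, the set of all $A_{Y|X}$ under which $d_2(x,Y)\le \mathsf D_2$ almost surely for every input $x$. We assume that $\mathcal A$ is nonempty.
- **Decoder:** It outputs a list $\phi(K,Y)\subseteq[\mathsf L]$ of size at most $\ell$. Unique decoding is the case $\ell=1$.

As in [1], the failure probability is
$$P_e:=\sup_{A_{Y|X}\in\mathcal A}\mathbf P\big(d_1(S,X)>\mathsf D_1\ \text{ or }\ M\notin\phi(K,Y)\big).$$

The first lemma shows that, with a short key and short lists, even an attacker who is told the message and the host can create little uncertainty about the message.

**Lemma 1.** *Consider a code on finite alphabets, and let $\beta:=1+\log(\ell|\mathcal K|)+P_e\log\mathsf L$. Let $Y$ have any joint distribution with $(M,X)$ such that $d_2(X,Y)\le\mathsf D_2$ almost surely. No Markov chain is assumed. Then, for every integer $J\ge1$,*
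$$H(M|Y)\le J\beta+H(X)/J .$$

*Proof.* The conditional law $P_{Y|X}$ extends to a channel in $\mathcal A$. Given $X$, draw $(M_1,K_1),\dots,(M_J,K_J)$ i.i.d. from $P_{M,K|X}$, conditionally independently of $(M,Y)$. Each $(M_j,K_j,X,Y)$ is distributed as in a run of the code under the attack $P_{Y|X}$. So $M_j\in\bigcup_k\phi(k,Y)$ with probability at least $1-P_e$, and Fano's inequality gives $H(M_j|Y)\le\beta$. By data processing, $H(M|X)=H(M_1|X)\le\beta$ as well.

The variables $M,M_1,\dots,M_J$ are conditionally i.i.d. given $X$. Hence
$$\sum_{j=0}^{J-1}I(M;X|M_1^j)=\sum_{j=0}^{J-1}I(M_{j+1};X|M_1^j)\le H(X).$$
Choose $j\le J-1$ whose term is at most $H(X)/J$. Then
$$H(M|Y)\le H(M_1^j|Y)+H(M|M_1^j)\le j\beta+H(M|X)+H(X)/J,$$
which proves the claim. ∎

For a keyless code, call $x$ *safe for $m$* if $m\in\phi(y)$ for every $y$ with $d_2(x,y)\le\mathsf D_2$.

**Lemma 2.** *Let $\mathcal X=\mathcal Y$ carry Hamming or squared Euclidean distortion. For every keyless code, there are a host value $s$ and at least $(1-(\ell+1)P_e)\mathsf L$ messages $m$ such that $x_m:=f(s,m)$ is safe for $m$ and $d_1(s,x_m)\le \mathsf D_1$. No $y$ is within distortion $\mathsf D_2$ of $x_m$ for more than $\ell$ of these messages.*

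*Proof.* For each $m\in\phi(x)$ for which $x$ is not safe, pick a witness $y$ with $d_2(x,y)\le\mathsf D_2$ and $m\notin\phi(y)$. In $\mathbb R^n$, the choice can be made Borel outside a $P_X$-null set by the Jankov–von Neumann selection theorem.

Let the attacker output each witness with probability $1/(\ell+1)$, and output $x$ otherwise. If $X$ is not safe for $M$, this causes a failure with probability at least $1/(\ell+1)$, whether or not $M\in\phi(X)$. So the probability that $X$ is unsafe or violates the embedding constraint is at most $(\ell+1)P_e$. Averaging over $S$ gives $s$. The last claim holds because $|\phi(y)|\le\ell$. ∎

## IV. Information Hiding on Finite Alphabets

Let $\mathcal S,\mathcal X,\mathcal Y$ be finite, and let $S^n$ be i.i.d. with law $P_S$. Distortions between sequences are averages of finite nonnegative per-symbol distortions. We assume
$$\min_x d_1(s,x)=0\ \ \forall s,\qquad \min_y d_2(x,y)=0\ \ \forall x,\qquad \mathsf D_1,\mathsf D_2>0.\tag{2}$$
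A rate $R$ is *achievable* if some sequence of codes has $\liminf n^{-1}\log\mathsf L\ge R$ and $P_e\to0$.

### A. The Capacity

For a law $P$ of $(U,S,X)$ with $U$ finite, and for $D\ge 0$, define
$$F(P,D):=\min_{A_{Y|U,X}:\ \mathbf E[d_2(X,Y)]\le D}\big(I(U;Y)-I(U;S)\big).$$
Let $\mathcal P$ be the set of laws of $(S,X)$ with first marginal $P_S$ and $\mathbf E[d_1(S,X)]\le\mathsf D_1$. Put
$$C^\circ(D):=\sup_{P:\ P_{S,X}\in\mathcal P}F(P,D),\qquad C^\circ:=C^\circ(\mathsf D_2).$$

**Theorem 3.** *For finite alphabets and an i.i.d. host, under (2), the following hold.*

*(a) Every $R\in(0,C^\circ)$ is achievable with no key and a list size independent of $n$.*

*(b) Every $R\in(0,C^\circ)$ is achievable with unique decoding and a key of at most $4\log n+2$ bits.*

*(c) If $\log(\ell|\mathcal K|)=o(n)$ and $P_e\to0$, then $\limsup n^{-1}\log\mathsf L\le C^\circ$.*

*(d) In the definition of $C^\circ$, it suffices to take $|\mathcal U|\le|\mathcal S|+|\mathcal Y|+1$.*

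The proof uses two continuity properties. First, $I(U;Y)$ is convex in $A_{Y|U,X}$, so $F(P,\cdot)$ is convex and nonincreasing. The same is then true of $C^\circ(\cdot)$. Since it takes values in $[0,\log|\mathcal Y|]$, it is continuous on $(0,\infty)$.

Second, let $\bar d:=\max d_2$ and $\omega(\eta):=4H_2(\eta)+2\eta\log(|\mathcal S||\mathcal Y|)$. If $\|P-P'\|_{\mathrm{TV}}\le\eta\le1/2$, then
$$F(P',D+\eta\bar d)\le F(P,D)+\omega(\eta),\tag{3}$$
whatever the size of $\mathcal U$. To see this, apply the channel attaining $F(P,D)$ to both laws, and couple the results so that they differ with probability at most $\eta$. The expected distortions differ by at most $\eta\bar d$. By conditioning on the indicator of disagreement, each of $H(Y)$ and $H(Y|U)$ changes by at most $H_2(\eta)+\eta\log|\mathcal Y|$. The same argument applies to $H(S)$ and $H(S|U)$.

### B. Achievability

*Proof of Theorem 3(a).* There are $\delta>0$ and a law $P$ with host marginal $P_S$ such that
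$$\mathbf E[d_1]<\mathsf D_1,\qquad F(P,\mathsf D_2+\delta)>R+4\delta .$$
Indeed, take a nearly optimal law at a level slightly above $\mathsf D_2$, replace $X$ with small probability by a zero-distortion symbol, and use (3).

Let $R':=I(U;S)+\delta$. For each of $\lceil2^{nR}\rceil$ messages, draw $\lceil 2^{nR'}\rceil$ independent words from $P_U^n$. Fix a small $\eta>0$. By the covering lemma, with probability tending to one, the encoder finds a word $u^n$ of message $M$ and a sequence $x^n$ such that the joint type $P'$ of $(u^n,S^n,x^n)$ is within $\eta$ of $P$. It sends $x^n$, which meets the embedding constraint when $\eta$ is small.

Let $y^n$ be any sequence with $d_2(x^n,y^n)\le\mathsf D_2$. Its conditional type given $(u^n,x^n)$ is feasible in $F(P',\mathsf D_2)$. For small $\eta$, the empirical mutual information therefore satisfies
$$\hat I(u^n;y^n)\ge F(P,\mathsf D_2+\eta\bar d)+I(U;S)-2\omega(\eta)\ge R+R'+2\delta .$$
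The decoder lists the messages having a word whose empirical mutual information with $y^n$ is at least $R+R'+2\delta$.

For fixed $y^n$, a random word passes this test with probability at most $(n+1)^{|\mathcal U||\mathcal Y|}2^{-n(R+R'+2\delta)}$. For large $n$, the probability that some $y^n$ has $\ell+1$ passing words is thus at most $|\mathcal Y|^n2^{-n\delta(\ell+1)}$. This vanishes for $\ell=\lceil\delta^{-1}\log|\mathcal Y|\rceil$. Neither this event nor the encoding failure involves the attack, so one codebook works for all of $\mathcal A$. ∎

*Proof of Theorem 3(b).* We authenticate the message, following [12]. Let $\mathbb F$ be a field with $n^2\le|\mathbb F|<2n^2$. Identify the messages with distinct polynomials $p_m$ over $\mathbb F$ of degree at most $\lceil nR\rceil$ and with zero constant term. The key is $(K_1,K_2)\in\mathbb F^2$.

Hide the pair $(M,G)$, where $G:=p_M(K_1)+K_2$, using (a) at a rate slightly above $R$. The decoder keeps those listed pairs $(m,g)$ with $g=p_m(K_1)+K_2$.

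Since $K_2$ is uniform, $K_1$ is independent of $(M,G,Y^n)$ under every attack. A listed pair with $m\ne M$ survives only if $p_m(K_1)-p_M(K_1)=g-G$. The additional failure probability is at most $\ell\lceil nR\rceil/n^2\to0$. ∎

### C. Converse

We construct an attack that uses the message and the host, and then apply Lemma 1.

**Lemma 4.** *For every $\epsilon>0$, the following holds for all sufficiently large $n$. Let $M$ be a finite random variable independent of $S^n$, and let $X^n$ satisfy $d_1(S^n,X^n)\le\mathsf D_1$ almost surely. Then there is $\bar Y^n$, jointly distributed with $(M,S^n,X^n)$, such that $d_2(X^n,\bar Y^n)\le\mathsf D_2$ almost surely and*
$$I(M;\bar Y^n)\le n(C^\circ+\epsilon).$$

*Proof.* Fix $\delta>0$ and $\eta\in(0,1/2]$ with $\delta+\eta\bar d<\mathsf D_2$, and fix a positive integer $B$. Let $n\ge B$.

*Step 1: the attack.* Permute the coordinates of $(S^n,X^n)$ by an independent uniform permutation $\Pi$. From now on, $S_i$ and $X_i$ denote the permuted symbols. The permuted host is i.i.d. and independent of $W:=(M,\Pi)$. Let $T$ be the joint type of $(S^n,X^n)$. Given $T$, the permuted pair is uniform on its type class.

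Split $[n]$ into $B$ consecutive intervals of lengths $n_b\le 2n/B$. We generate $Y_1,\dots,Y_n$ in order. For $b\in[B+1]$, let $Z_b$ consist of $T$ and the joint types of the $X$ and $Y$ symbols on each of the intervals $1,\dots,b-1$. Then
$$H(Z_b)\le\zeta:=(|\mathcal S||\mathcal X|+B|\mathcal X||\mathcal Y|)\log(n+1).$$

For $i$ in interval $b$, set
$$U_i:=(W,Z_b,Y^{i-1},S_{i+1}^n).$$
The conditional law $P_{i,z}$ of $(U_i,S_i,X_i)$ given $Z_b=z$ is determined by the earlier steps. Let $A_{i,z}$ attain $F(P_{i,z},\mathsf D_2-\delta)$, and draw $Y_i\sim A_{i,Z_b}(\cdot|U_i,X_i)$ with fresh randomness. By construction,
$$r_i:=I(U_i;Y_i|Z_b)-I(U_i;S_i|Z_b)=\mathbf E\big[F(P_{i,Z_b},\mathsf D_2-\delta)\big].\tag{4}$$

*Step 2: the distortion.* Let $\Delta_b$ be the total attack distortion on interval $b$. It lies in $[0,n_b\bar d]$, and $\mathbf E[\Delta_b|Z_b]\le n_b(\mathsf D_2-\delta)$. Both $\Delta_b$ and $Z_b$ are functions of $Z_{b+1}$, so the variables $\Delta_b-\mathbf E[\Delta_b|Z_b]$ are martingale differences. Chebyshev's inequality gives
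$$\mathbf P\big(d_2(X^n,Y^n)>\mathsf D_2\big)\le\frac{\bar d^{\,2}\sum_b n_b^2}{n^2\delta^2}\le\frac{2\bar d^{\,2}}{B\delta^2}=:p .$$

Define $\bar Y^n$ by replacing $Y^n$ with a zero-distortion reproduction of $X^n$ on this event, and then undoing the permutation. It meets the distortion constraint almost surely. Fano's inequality and the independence of $M$ and $\Pi$ give
$$I(M;\bar Y^n)\le I(M;Y^n,\Pi)+H(\bar Y^n|Y^n,\Pi)\le I(W;Y^n)+1+pn\log|\mathcal Y|.\tag{5}$$

*Step 3: the information.* Let $V_i:=(Y^i,S_{i+1}^n)$. For $i$ in interval $b$, the chain rule gives
$$r_i=H(Y_i|Z_b)-H(S_i|Z_b)+H(V_{i-1}|W,Z_b)-H(V_i|W,Z_b).$$
Conditioning on $Z_b$ lowers an entropy by at most $\zeta$. If interval $b$ is $\{j+1,\dots,k\}$, we therefore have
$$\sum_{i=j+1}^k r_i\ge H(Y_{j+1}^k)-n_bH(S)+H(V_j|W)-H(V_k|W)-2\zeta .$$
Sum over the intervals, using $H(V_0|W)=nH(S)$ and $V_n=Y^n$. This yields
$$I(W;Y^n)\le\sum_{i=1}^n r_i+2B\zeta.\tag{6}$$

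*Step 4: the conditional laws are nearly admissible.* For $i$ in interval $b$, let $Q_i$ be the conditional law of $(S_i,X_i)$ given $Z_b$. The conditional law of this pair given $T$ is $T$ itself. Hence $\mathbf E[D(Q_i\|T)]=I(S_i,X_i;Z_b|T)$.

The lower bound on the size of a type class gives $\sum_iH(S_i,X_i|T)\le H(S^n,X^n|T)+\zeta$. So, for each $b$,
$$\sum_{i=1}^nI(S_i,X_i;Z_b|T)\le H(S^n,X^n|T)+\zeta-H(S^n,X^n|Z_b)\le2\zeta .$$
It follows that $n^{-1}\sum_i\mathbf E[D(Q_i\|T)]\le2B\zeta/n\to0$.

The type $T$ meets the embedding constraint, and its host marginal tends to $P_S$ in probability. By compactness, its distance from $\mathcal P$ tends to zero in probability. Pinsker's inequality now shows that, for a uniformly random $i$, the law $Q_i$ is within $\eta$ of $\mathcal P$ with probability $1-o(1)$. This estimate is uniform in the law of $(M,S^n,X^n)$.

When $Q_i$ is within $\eta$ of $\mathcal P$, replace the $(S,X)$-marginal of $P_{i,Z_b}$ by a nearest point of $\mathcal P$, keeping the conditional law of $U$. By (3),
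$$F(P_{i,Z_b},\mathsf D_2-\delta)\le C^\circ(\mathsf D_2-\delta-\eta\bar d)+\omega(\eta).$$
In all other cases $F\le\log|\mathcal Y|$. Combining (4)–(6),
$$n^{-1}I(M;\bar Y^n)\le C^\circ(\mathsf D_2-\delta-\eta\bar d)+\omega(\eta)+\frac{2\bar d^{\,2}\log|\mathcal Y|}{B\delta^2}+o(1).$$
Choose $\delta$ and $\eta$ small, then $B$ large, and then $n$ large. ∎

*Proof of Theorem 3(c).* Whenever the encoder would violate its constraint, let it send a zero-distortion reproduction of the host instead. This does not increase $P_e$. Take $\bar Y^n$ from Lemma 4 and apply Lemma 1 to it. Since $\log\mathsf L=I(M;\bar Y^n)+H(M|\bar Y^n)$,
$$(1-JP_e)\log\mathsf L\le n(C^\circ+\epsilon)+J\big(1+\log(\ell|\mathcal K|)\big)+\frac{n\log|\mathcal X|}{J}.$$
Divide by $n$ and let $n\to\infty$. Then let $J\to\infty$ and $\epsilon\to0$. ∎

*Remark 1.* The proof does not use the independence of $K$ and $S^n$, or the determinism of the encoder. Part (c) thus also holds for stochastic encoders, and for side information correlated with the host as in [1], provided $\log|\mathcal K|=o(n)$.

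### D. Cardinality Bound

*Proof of Theorem 3(d).* Fix an admissible $P$ with $P_U(u)>0$ for all $u$. Since $F(P,\cdot)$ is convex and nonincreasing and $\mathsf D_2>0$, there is $\lambda\ge0$ such that every $A_{Y|U,X}$ satisfies
$$I(U;Y)+\lambda\mathbf E[d_2]\ge c:=F(P,\mathsf D_2)+I(U;S)+\lambda\mathsf D_2 .$$
For a law $Q$ on $\mathcal Y$, define
$$g_u(Q):=\min_{A_{Y|U=u,X}}\big(D(P_{Y|U=u}\|Q)+\lambda\mathbf E[d_2|U=u]\big).$$
Each $g_u$ is convex and is finite on the relative interior of the simplex. Moreover, $\sum_uP_U(u)g_u\ge c$ everywhere.

We use the following form of Fenchel duality [21, Theorem 16.4]. If finitely many proper convex functions have a common point in the relative interiors of their domains, and their sum is at least $c$, then they have affine minorants whose sum is at least $c$. So there are affine functions $w_u\le g_u$ on the simplex with $\sum_uP_U(u)w_u\ge c$.

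By Carathéodory's theorem, we can replace $P_U$ by a law $P'_U$ on at most $|\mathcal S|+|\mathcal Y|+1$ points while preserving the averages of $P_{S|U=u}$, of $\mathbf E[d_1|U=u]$, and of the affine function $w_u+H(S|U=u)$. The law $P':=P'_UP_{S,X|U}$ is admissible. For any attack that is feasible under $P'$, with output law $Q$,
$$I_{P'}(U;Y)+H_{P'}(S|U)+\lambda\mathsf D_2\ge\sum_uP'_U(u)\big(w_u(Q)+H(S|U=u)\big)\ge c+H_P(S|U).$$
Subtracting $H(S)+\lambda\mathsf D_2$ gives $F(P',\mathsf D_2)\ge F(P,\mathsf D_2)$. ∎

### E. Recovery of Known Results and Discussions

For a constant host, $U=X$ is optimal by data processing. Theorem 3 then recovers the list-decoding capacity $\max\min I(X;Y)$ of [11].

For a uniform binary host with Hamming distortions and $0<\mathsf D_1,\mathsf D_2<1/2$,
$$C^\circ=\max\{H_2(\mathsf D_1)-H_2(\mathsf D_2),0\}.\tag{7}$$
For the lower bound, take $U=X=S\oplus\mathrm{Bern}(\mathsf D_1)$. For the upper bound, apply Lemma 2 to the codes of Theorem 3(a), and cover a ball of radius $n\mathsf D_1$ by balls of radius $n\mathsf D_2$ using the type covering lemma.

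The capacity (1) is the upper concave envelope of (7) in $\mathsf D_1$ [4]. Thus $C>0=C^\circ$ when $\mathsf D_1\le\mathsf D_2$. The envelope comes from marking only some of the coordinates, and a short key cannot conceal which ones.

Theorem 3 needs either the key or the lists. For the binary host, the next result shows that keyless unique decoding has zero capacity when $\mathsf D_1(1-\mathsf D_1)<\mathsf D_2<\mathsf D_1$, although $C^\circ>0$ there.

**Proposition 5.** *Consider keyless unique decoding on a $q$-ary alphabet with Hamming distortions, $0<\mathsf D_1\le1-1/q$, and any sequence of host laws, not necessarily i.i.d. Let $\theta(D):=D-\frac{qD^2}{2(q-1)}$. If $\mathsf D_2<\theta(\mathsf D_1)$, some positive rate is achievable. If $\mathsf D_2>\theta(\mathsf D_1)$ and $P_e\le1/4$, then $\mathsf L$ is bounded as $n\to\infty$.*

*Proof.* Suppose $\mathsf D_2<\theta(\mathsf D_1)$. Choose $p\in(0,1)$ so that $D':=(1-1/q)p$ satisfies $D'<\mathsf D_1$ and $\theta(D')>\mathsf D_2$. For each message, draw a pattern $u_m$ whose entries are independently blank with probability $1-p$ and uniform symbols otherwise. The encoder writes the nonblank entries over the host.

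For $m'\neq m$, define $\Gamma_{m,m'}(x)$ as a sum over coordinates. A coordinate contributes $1$ if $u_m$ is blank there and $u_{m'}$ is nonblank and differs from $x$. It contributes $1/2$ if both patterns are nonblank and differ. Let $\mathcal X_m$ be the set of $x$ that agree with the nonblank entries of $u_m$ and satisfy $\Gamma_{m,m'}(x)>n\mathsf D_2$ for all $m'\ne m$.

Any $x\in\mathcal X_m$ and $x'\in\mathcal X_{m'}$ differ in at least $\Gamma_{m,m'}(x)+\Gamma_{m',m}(x')>2n\mathsf D_2$ places. So decoding to the nearest set makes every point of $\mathcal X_m$ safe for $m$.

For a fixed host value and message $m$, the quantity $\Gamma_{m,m'}(X^n)$ is a sum of independent terms in $[0,1]$, each with mean $(1-1/q)(p-p^2/2)=\theta(D')$. By Hoeffding's inequality, some choice of patterns has
$$P_e\le e^{-2n(\mathsf D_1-D')^2}+\mathsf L e^{-2n(\theta(D')-\mathsf D_2)^2}.$$

Conversely, Lemma 2 gives $N\ge\mathsf L/2$ words in a ball of radius $n\mathsf D_1$ with pairwise distances above $2\lfloor n\mathsf D_2\rfloor$. For $N\ge2$, the Johnson bound says that their average pairwise distance is at most $2n\theta(\mathsf D_1)N/(N-1)$. So $N$ is bounded when $\mathsf D_2>\theta(\mathsf D_1)$. ∎

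## V. One-shot Keyless Hiding under Squared Error

In this section $S,X,Y\in\mathbb R^n$, both distortions are squared Euclidean distances, and there is no key. The host law is arbitrary. Write $\gamma:=\mathsf D_1/\mathsf D_2$ and, for $\gamma>1+1/\ell$,
$$R_\ell:=\frac12\log\frac{\ell\gamma}{\ell+1}+\frac1{2\ell}\log\frac{\gamma}{(\ell+1)(\gamma-1)} .$$

### A. One-shot Achievability

**Theorem 6.** *Let $\gamma>1+1/\ell$ and $\tau>0$. For every $n$, $\mathsf L$ and $P_S$, there is a keyless code with list size $\ell$ such that*
$$P_e\le e^{-\tau}+\kappa\binom{\mathsf L-1}{\ell}\big(\tau2^{-nR_\ell}\big)^\ell,\qquad \kappa:=\frac{\ell^{n\ell/2}\nu_{n\ell}}{\nu_n^\ell}.$$

*Proof.* We bound the probability of a single event that contains the success of every attack. Put
$$\alpha:=1-\frac1{\ell(\gamma-1)}\in(0,1),\qquad r:=\frac{\sqrt{\mathsf D_1}}{\alpha},\qquad \lambda:=\frac{\ell\alpha}{\ell+1}.$$
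Let $\Phi_1,\dots,\Phi_{\mathsf L}$ be independent Poisson processes on $\mathbb R^n$ with intensity $\mu:=\tau/(\nu_nr^n)$. The encoder finds the point $U\in\Phi_M$ nearest to $S$ and sends $X=S+\alpha(U-S)$. The decoder lists the $\ell$ messages whose processes come nearest to $Y$, or all messages if $\mathsf L\le\ell$.

We have $\|U-S\|\le r$ except with probability $e^{-\tau}$, and in that case the embedding constraint holds. Condition on such a value of $(S,M,\Phi_M)$, and translate so that $U=0$. Then $\|X\|\le(1-\alpha)r$.

Suppose $M\notin\phi(y)$ for some $y$ with $\|y-X\|^2\le\mathsf D_2$. Then $\ell$ distinct other processes contain points $c_1,\dots,c_\ell$ with $\|c_j-y\|\le\|y\|$, that is, $\|c_j\|^2\le2\langle c_j,y\rangle$. Let $\bar c$ be their mean. Averaging over $j$ gives
$$\frac1\ell\sum_j\|c_j-\bar c\|^2+\|\bar c\|^2\le2\langle\bar c,X\rangle+2\sqrt{\mathsf D_2}\,\|\bar c\|\le2\langle\bar c,X\rangle+\lambda\|\bar c\|^2+\frac{\mathsf D_2}\lambda .$$
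Completing the square,
$$\frac1\ell\sum_j\|c_j-\bar c\|^2+(1-\lambda)\Big\|\bar c-\frac X{1-\lambda}\Big\|^2\le\rho:=\frac{(1-\alpha)^2r^2}{1-\lambda}+\frac{\mathsf D_2}\lambda.\tag{8}$$

Condition (8) does not involve $y$. It defines an ellipsoid in $\mathbb R^{n\ell}$. Using $\sqrt\ell\,\bar c$ as $n$ of the orthonormal coordinates, we see that its volume is $\nu_{n\ell}(\ell\rho)^{n\ell/2}(1-\lambda)^{-n/2}$. Our parameters satisfy
$$1-\lambda=\frac{\gamma}{(\ell+1)(\gamma-1)},\qquad \frac{1-\alpha}{1-\lambda}=\frac{\alpha}{\gamma\lambda}=\frac{\ell+1}{\ell\gamma},$$
so $\rho/r^2=(\ell+1)/(\ell\gamma)$.

For each set of $\ell$ other messages, the expected number of tuples satisfying (8) is $\mu^\ell$ times the volume, which equals $\kappa(\tau2^{-nR_\ell})^\ell$. A union bound shows that the stated expression bounds the probability that $\|U-S\|>r$ or that such a tuple exists. This event does not depend on the attack, so we can fix one realization of the processes that satisfies the bound on average over $(S,M)$. ∎

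*Remark 2.* For $\ell=1$ we have $\kappa=1$. Let $\xi:=(\mathsf L-1)\big(4(\gamma-1)/\gamma^2\big)^{n/2}$. If $0<\xi<1$, taking $\tau=\ln(1/\xi)$ gives $P_e\le\xi\ln(e/\xi)$. The scaling is $\alpha=(\mathsf D_1-2\mathsf D_2)/(\mathsf D_1-\mathsf D_2)$, in place of Costa's $\mathsf D_1/(\mathsf D_1+\mathsf D_2)$.

*Remark 3.* Suppose a code with $\ell=1$ and $\mathsf L\ge2$ is safe and meets the embedding constraint for *every* host value. Use a stegotext of one message as the host for another. The two stegotexts are within distance $\sqrt{\mathsf D_1}$, and their attack balls are disjoint, so $\gamma>4$. Theorem 6 reaches every $\gamma>2$ because it may fail on an unlikely set of hosts. For $\gamma\le4$, re-marking a safe stegotext with a different message is necessarily such a failure.

### B. Asymptotic Rates and Exact Thresholds

**Theorem 7.** *Fix $\gamma$, and consider keyless codes for any sequence of host laws on $\mathbb R^n$, $n\to\infty$.*

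*(a) For fixed $\ell$, a positive rate is achievable if and only if $\gamma>1+1/\ell$. In that case every rate below $R_\ell$ is achievable.*

*(b) For unique decoding of a fixed number $\mathsf L\ge2$ of messages, $P_e\to0$ is possible if and only if $\gamma>2(\mathsf L-1)/\mathsf L$.*

*Proof.* Scale so that $\mathsf D_1=1$.

(a) Stirling's formula gives $\kappa=O(n^{(\ell-1)/2})$, so Theorem 6 with $\tau=n$ achieves every rate below $R_\ell$. The expression $R_\ell$ vanishes at $\gamma=1+1/\ell$ and has positive derivative in $\gamma$ beyond that point.

Now let $\gamma\le1+1/\ell$, and consider the vectors $e_m=x_m-s$ from Lemma 2. At most $n+1$ vectors in $\mathbb R^n$ have pairwise negative inner products. If there were $\binom{n+\ell+1}{\ell}$ vectors, Ramsey's theorem would therefore give $\ell+1$ of them with pairwise nonnegative inner products.

The center of their smallest enclosing ball is a convex combination $\sum w_me_m$ of those on its boundary. Its squared radius is
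$$\sum w_m\|e_m\|^2-\Big\|\sum w_me_m\Big\|^2\le\sum w_m(1-w_m)\le\frac\ell{\ell+1}\le\mathsf D_2,$$
contradicting Lemma 2. Hence $(1-(\ell+1)P_e)\mathsf L<\binom{n+\ell+1}{\ell}$, and no positive rate is achievable.

(b) If $P_e<1/(2\mathsf L)$, Lemma 2 gives $\mathsf L$ vectors in the unit ball with pairwise squared distances above $4\mathsf D_2$. Their average pairwise squared distance is at most $2\mathsf L/(\mathsf L-1)$, as in [22]. This proves necessity.

For sufficiency, let $k=\mathsf L-1$, and let $z_1,\dots,z_{\mathsf L}\in\mathbb R^k$ be unit vectors forming a regular simplex. By assumption, their mutual distance exceeds $2\sqrt{\mathsf D_2}$. Choose disjoint sets $I_1,\dots,I_k\subseteq[n]$ of size $N=\lfloor n/k\rfloor$.

Let $\Lambda$ be the triangular wave with slopes $\pm1$ and range $[-\sigma,\sigma]$, where $\sigma=N^{-1/4}$. Let the phases $\Theta_i$ be independent and uniform over its period $4\sigma$. The map $\Psi:\mathbb R^n\to\mathbb R^k$ given by
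$$\Psi_j(y):=N^{-1/2}\sum_{i\in I_j}\Lambda(y_i+\Theta_i)$$
is $1$-Lipschitz. To hide $m$ in $s$, add $\Lambda'(s_i+\Theta_i)z_{m,j}/\sqrt N$ to each coordinate $i\in I_j$. The distortion is exactly $1$.

Fix $s$. The variables $\Lambda(s_i+\Theta_i)$ are independent and centered, so $\mathbf E\|\Psi(s)\|\le\sigma\sqrt k$. Embedding changes the $i$th of them by exactly $h:=z_{m,j}/\sqrt N$, unless a corner of $\Lambda$ lies within $|h|$. That event has probability at most $|h|/\sigma$ and causes an error of at most $2|h|$. Summing these errors,
$$\mathbf E\|\Psi(X)-z_m\|\le\sigma\sqrt k+\frac2{\sigma\sqrt N}\to0$$
uniformly in $s$.

An attack moves $\Psi(X)$ by at most $\sqrt{\mathsf D_2}$. Under decoding to the vertex nearest to $\Psi(Y)$, the stegotext is therefore safe with probability tending to one. It remains to fix phases that do at least as well as the average. ∎

The rate $R_\ell$ is exactly the multiple packing bound of [13, Eq. (3)], so taking $S=0$ gives a short proof of that bound. Conversely, by Lemma 2, a higher hiding rate for any one sequence of hosts would improve it.

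Lemma 2 also transfers the Blachman–Few bound [14], [13, Eq. (5)], which says that such packings have rate at most $\frac12\log\frac{\ell\gamma}{\ell+1}$ for $\gamma>1+1/\ell$. Hence, for $\gamma>1$ and every sequence of hosts, the keyless capacity tends to $\frac12\log(\mathsf D_1/\mathsf D_2)$ as $\ell\to\infty$.

## VI. Future Directions

We have not determined the exact capacity of keyless unique decoding where it is positive. For a constant host, this includes the classical problems of the best rates of binary and spherical codes.

Theorem 3(c) assumes a vanishing failure probability, and we do not know whether a strong converse holds. We also leave open how the finite-alphabet capacity rises from $C^\circ$ to $C$ when the key has positive rate.

## VII. Conclusion

Against all bounded-distortion attacks, the price of a public codebook can be measured without a covering number. For finite alphabets and i.i.d. hosts satisfying (2), with a short key or short lists, the attacker gains exactly the knowledge of the auxiliary random variable. Under squared error, keyless codes attain the known packing rates for every host distribution, and the largest tolerable attack is the same as with no host.
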